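# Decision Bireducts in One Pass: Upper and Lower Bounds for Attribute Reduction in Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study attribute reduction in a stream of $m$ objects with $n$ attributes, read once in an arbitrary order fixed in advance. We give a randomized algorithm that stores only $\mathrm{poly}(k,1/\delta,\log nm)$ objects. For any requested interval ending at the current object, it returns with probability at least $0.99$ a set of $k\delta^{-2}\log^{O(1)}(nm/\delta)$ attributes whose fraction of outliers exceeds that of the best $k$ attributes by at most $\delta$. We also prove a nearly matching lower bound. For $k\le\log m$, $\log n\le(\log\log m)^2$, attribute values of $O(\log m)$ bits and fixed $\delta\le1/3$, the best worst-case factor by which the number of attributes must exceed $k$, given $n\log^{O(1)}m$ bits of memory, is $(\log m)^{1\pm o(1)}$. The lower bound holds even for consistent decision systems and unlimited running time.

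**Keywords:** Bireducts, Data Streams, Approximate Dependencies, Space Lower Bounds, Secret Sharing.

## 1 Introduction

A decision bireduct consists of a subset of attributes and a subset of objects on which those attributes determine the decision [1,2]. Stawicki and Ślęzak [3] proved that minimizing the number of attributes under a bound on the number of outliers is NP-hard. They also asked how to reduce attributes when the objects form a stream too large to store, and when the relevant intervals are not known beforehand. Their procedure for temporal bireducts buffers the entire current interval and has no guarantee on the number of attributes.

The difficulty is that a violated dependency is witnessed by pairs of objects, which may be rare and far apart. The fraction of outliers is the error $g_3$ of Kivinen and Mannila [4], who showed that detecting it by sampling can require about $\sqrt m$ objects. Small summaries exist for a dependency specified in advance [5], but keeping one for every set of $k$ attributes costs about $n^k$ summaries. If the attributes are specified after the pass, many related statistics require exponential space [6].

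Other work concerns different tasks. Sampling finds small attribute sets that discern most of all *pairs* of objects [7], which does not control the number of outliers. Streaming algorithms for decision tree splits [8] evaluate one attribute at a time. In streaming set cover [9] the sets arrive explicitly, whereas here the pairs to be covered never do. We know of no earlier one-pass algorithm that stores polylogarithmically many objects and competes with the best $k$ attributes.

This paper gives such an algorithm. It makes no assumption about noise, serves all intervals, and never reads the decision. Its output is larger than $k$ by a factor of $\log m$ times factors depending on $\log n$ and $\delta$. We show that the factor $\log m$ is essentially unavoidable with comparable memory, for reasons unrelated to NP-hardness.

Section 2 fixes the model. Section 3 analyzes a procedure for selecting attributes, and Section 4 builds the algorithm from two copies of it. Section 5 proves the lower bound. Section 6 lists the remaining questions.

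## 2 Basics of Bireducts in Streams

Let $\mathbb A=(U,A\cup\{d\})$ be a decision system with $n=|A|\ge2$ attributes. Its objects $U=\{1,\dots,m\}$, $m\ge2$, are numbered in order of arrival. Put
$$\Delta(u,v)=\{a\in A: a(u)\ne a(v)\}.$$
We write $B\Rrightarrow_X d$ if any two objects of $X$ that agree on $B$ have the same decision. For $C\subseteq A$, the notation $B\Rrightarrow_X C$ means that any two objects of $X$ that agree on $B$ also agree on $C$. The symbol $\log$ denotes the binary logarithm.

**Definition 1.** [1,3] A pair $(B,X)$ is a *decision bireduct* if $B\Rrightarrow_X d$, and this fails for every proper subset of $B$ and every proper superset of $X$. It is an *$\varepsilon$-bireduct* if also $|X|\ge(1-\varepsilon)|U|$. A *temporal bireduct* is defined like a decision bireduct, with $X$ and its supersets restricted to intervals $\langle first,last\rangle$.

**Definition 2.** The *number of outliers* of $B\subseteq A$ in $I\subseteq U$ is
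$$\mathrm{out}_I(B)=\min\{|I\setminus X|: X\subseteq I,\ B\Rrightarrow_X d\}.$$

We have $\mathrm{out}_U(B)\le\varepsilon m$ exactly when $B$ contains the attribute part of an $\varepsilon$-bireduct. Hence the minimal $\varepsilon$-bireduct problem of [3] asks for a smallest $B$ with $\mathrm{out}_U(B)\le\varepsilon m$.

A *one-pass algorithm* knows $n$, $m$ and its parameters, and reads each object once. The stream is arbitrary but does not depend on the algorithm's random choices. The output is a set of attributes only, since the list of outliers may be as long as the stream.

## 3 Randomized Selection of Attributes

The following procedure is a form of the doubling and rounding technique used in Winnow [10] and in online set cover [11]. We include its analysis because we need a guarantee for every attribute separately.

The procedure SELECT maintains a set $S\subseteq A$, initially empty, and counters $\mathrm{cnt}(a)$, initially zero. In each step it receives a *report*, which is a possibly empty set $\Delta\subseteq A$ disjoint from the current $S$. For each $a\in\Delta$ it does the following:

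1. Increase $\mathrm{cnt}(a)$ by one.
2. Independently add $a$ to $S$ with probability $\min\{1,2^{\mathrm{cnt}(a)}/n\}$.

Reports may be random and may depend on the past. For $\beta\in(0,1/2]$ put
$$\Lambda=2\lceil\log n\rceil+2\ln(n/\beta).$$

**Proposition 1.** *Suppose that SELECT runs for at most $r\ge1$ steps.*

*(a) If all non-empty reports belong to a fixed family of at most $L\ge1$ sets, then $|S|\le3r\ln(6L/\beta)$ with probability at least $1-\beta$.*

*(b) Let $e_s(a)$ be the probability that $a$ belongs to the $s$-th report, conditioned on the history before step $s$. With probability at least $1-\beta$, we have $\sum_s e_s(a)\le\Lambda$ for all $a\in A$.*

*Proof.* We use Ville's inequality: a non-negative supermartingale starting at 1 ever exceeds $x$ with probability at most $1/x$.

(a) Let $\pi(a)$ be the sum of the probabilities with which $a$ has been tried so far, and let $\pi(\Delta)=\sum_{a\in\Delta}\pi(a)$. Fix $\Delta$ in the family. Consider the quantity equal to $e^{\pi(\Delta)}$ while $\Delta\cap S=\emptyset$, and to 0 afterwards. It is a supermartingale, because $(1-q)e^q\le1$ for every probability $q$. Put $\tau=\ln(2L/\beta)$. With probability at least $1-\beta/2$, every report therefore satisfies $\pi(\Delta)\le\tau$ when it is received.

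An attribute $a\notin S$ with counter $c$ has $\pi(a)=(2^{c+1}-2)/n$. Its next probability is thus at most $\pi(a)+2/n$. On the above event, each report increases $\pi(A)$ by at most $\tau+2$.

The quantity $2^{|S|}e^{-\pi(A)}$ is also a supermartingale, because $(1+q)e^{-q}\le1$. With probability at least $1-\beta/2$ it never exceeds $2/\beta$. On both events,
$$|S|\ln2\le r(\tau+2)+\ln(2/\beta)\le2r(\tau+1),$$
which gives (a).

(b) An attribute enters $S$ at the latest at its $\lceil\log n\rceil$-th report and is never reported again. Since $1-q/2\le e^{-q/2}$, the quantity $2^{-\mathrm{cnt}(a)}\exp(\frac12\sum_s e_s(a))$ is a supermartingale. With probability at least $1-\beta/n$ it never exceeds $n/\beta$, and then $\sum_s e_s(a)\le\Lambda$. A union bound over $a$ finishes the proof. □

## 4 One-Pass Search for Bireducts

We look for a set $B$ that nearly determines *every* set of $k$ attributes. Such a set exists by a standard entropy argument: keep adding an attribute whose conditional entropy given $B$ exceeds $\delta/k$. There are at most $k\delta^{-1}\log m$ additions, but each requires a new look at the data.

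In one pass, the attributes added later split the indiscernibility classes of objects that have already been forgotten. We handle this in two stages. The first makes attributes nearly determined inside short blocks of the stream. The second reconciles different blocks, by comparing an object with the *last* block in which it has a suitable representative. This representative arrives no earlier than the object, so it can be recorded. We will show that it nevertheless depends only on the object's final indiscernibility class, apart from a small exceptional set.

Fix a window of $N$ consecutive positions and an accuracy $\eta\in(0,1/2]$. Put $r=\lceil2k\Lambda/\eta\rceil$, and let $R$ be the least positive integer such that
$$R\ \ge\ \frac2\eta\Big(1+6r\Lambda\ln\frac{6rR}{\beta}\Big).\tag{1}$$
Cut the window into at most $R$ blocks $W_1,W_2,\dots$ of length $b=\lceil N/R\rceil$, the last one possibly shorter.

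A first copy of SELECT, with set $S$, receives one report at the end of each block. Let $B_j$ be the value of $S$ during block $j$. For any object $u$, let $c_j(u)$ be the last object of $W_j$ that agrees with $u$ on $B_j$, if there is one. If $u\in W_j$, then $c_j(u)$ exists and does not precede $u$. In this case we denote it by $\tilde u$.

The algorithm for the window is as follows.

1. In each block, choose a uniformly random position. Store its object $u$, track $\tilde u$, and report $\Delta(u,\tilde u)$ at the end of the block.
2. Independently, choose $r$ uniformly random positions $u_1,\dots,u_r$ of the window, with replacement. For each $u_s\in W_j$, store $u_s$ and all existing $c_i(u_s)$ with $i\ge j$.
3. On a query, let $W$ be the union of the finished blocks. Start a second copy of SELECT, with set $S'$, and perform steps $s=1,\dots,r$:
   - For $u\in W_j\subseteq W$, define $g_s(u)=c_i(u)$, where $i\ge j$ is the largest index of a finished block such that $c_i(u)$ exists and agrees with $u$ on the current $S'$. If there is no such index, $g_s(u)$ is undefined.
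   - Report $\Delta(u_s,g_s(u_s))$ if $u_s\in W$ and $g_s(u_s)$ is defined. Otherwise report $\emptyset$.
4. Return $B=S\cup S'$.

Each tracked object is maintained by overwriting it whenever a later object of the same block qualifies. Step 3 evaluates $g_s$ only at $u_s$, so it uses only stored objects. In total, $O(rR)$ objects are stored.

**Proposition 2.** *Fix a query time, and let $V$ be the part of the window read so far. With probability at least $1-4\beta$,*
$$|B|\le3R\ln(6N^2/\beta)+3r\ln(6rR/\beta),$$
*and for every $C\subseteq A$ with $|C|\le k$ there is $Y\subseteq V$ with $|V\setminus Y|\le\eta N$ and $B\Rrightarrow_Y C$.*

*Proof.* Every report of either copy is disjoint from that copy's current set. We apply each part of Proposition 1 to each copy, and assume that all four conclusions hold.

*Size.* The reports of the first copy belong to a fixed family of at most $N^2$ sets. Conditioned on the first copy and on $u_1,\dots,u_r$, the non-empty reports of the second belong to a fixed family of at most $rR$ sets. Part (a) gives
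$$|S|\le3R\ln(6N^2/\beta),\qquad |S'|\le3r\ln(6rR/\beta).$$

*Exceptional objects.* For the first copy, $e_j(a)$ is the fraction of objects $u\in W_j$ with $a(u)\ne a(\tilde u)$. By part (b), for each $a$ there are at most $b\Lambda$ such objects in $W$. If $b=1$ there are none, and otherwise $b\le2N/R$. Hence the set
$$E=\{u\in W:\Delta(u,\tilde u)\cap S'\ne\emptyset\}$$
has at most $2\Lambda|S'|N/R$ elements. An unfinished block contains at most $b-1<N/R$ objects. By (1),
$$|V\setminus W|+|E|\le\eta N/2.\tag{2}$$

*Representatives depend only on the class.* Fix a step $s$, and let $S'_s\subseteq S'$ be the set held before this step. Take $u\in W_j\subseteq W$ with $u\notin E$. Then $c_j(u)=\tilde u$ agrees with $u$ on $S'_s$, so $g_s(u)$ is defined. Moreover, the restriction $i\ge j$ in its definition is redundant. Thus $g_s(u)=c_i(u)$ for the largest $i$ among *all* finished blocks for which $c_i(u)$ exists and agrees with $u$ on $S'_s$.

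Let $u,u'\in W\setminus E$ agree on $B$. Since $B_i\subseteq B$, the objects $c_i(u)$ and $c_i(u')$ are equal or both undefined, for every finished block $i$. The objects $u,u'$ also agree on $S'_s$. It follows that
$$g_s(u)=g_s(u').\tag{3}$$

*Representatives predict attributes.* Condition on the first copy, and reveal $u_s$ only at step $s$ of the second. Then $e_s(a)=|E_{s,a}|/N$, where
$$E_{s,a}=\{u\in W: g_s(u)\text{ is defined and }a(u)\ne a(g_s(u))\}.$$
By part (b), each $a$ has a step $s(a)$ with $|E_{s(a),a}|\le N\Lambda/r\le\eta N/(2k)$. Put
$$Y=W\setminus\Big(E\cup\bigcup_{a\in C}E_{s(a),a}\Big).$$
By (2), $|V\setminus Y|\le\eta N$. If $u,u'\in Y$ agree on $B$ and $a\in C$, then (3) gives
$$a(u)=a(g_{s(a)}(u))=a(g_{s(a)}(u'))=a(u').$$
Hence $B\Rrightarrow_Y C$. □

Running this algorithm on overlapping windows removes the need to choose an interval beforehand.

**Theorem 1.** *Let $k\ge1$ and $\delta,\beta\in(0,1/2]$, and put $\Gamma=\log(k\Lambda/(\delta\beta))$. There is a one-pass algorithm that stores*
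$$O(k^2\delta^{-3}\Lambda^3\,\Gamma\log m)$$
*objects and positions, together with $O(n\log m)$ counters of value $O(\log n)$. When asked at time $last$ about an interval $I=\langle first,last\rangle$, it returns a set $B\subseteq A$. For each fixed $I$, with probability at least $1-\beta$,*
$$|B|=O\big(k\,\delta^{-2}\Lambda^2\,\Gamma\log(m/\beta)\big)$$
*and*
$$\mathrm{out}_I(B)\le\mathrm{out}_I(C)+\delta|I|\quad\text{for all }C\subseteq A\text{ with }|C|\le k.\tag{4}$$
*The algorithm does not read $d$, and (4) holds simultaneously for all decision attributes. Updates and queries take time polynomial in $n$, $k$, $1/\delta$ and $\log(m/\beta)$, with comparisons of values at unit cost.*

*Proof.* For $\kappa=0,\dots,\lceil\log m\rceil$, use the windows of length $N=2^{\kappa+1}$ that start at positions $1+j2^\kappa$, $j\ge0$. Run the above algorithm in each, with $\eta=\delta/4$ and with $\beta/4$ in place of $\beta$. At most two windows of each length are open at a time. We have $r=O(k\Lambda/\delta)$ and $R=O(k\delta^{-2}\Lambda^2\Gamma)$, which gives the resource bounds.

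Given $I$, choose $\kappa$ with $2^{\kappa-1}<|I|\le2^\kappa$. Some open window of length $N=2^{\kappa+1}<4|I|$ contains $I$, and we query that window. Proposition 2 bounds $|B|$. For each $C$, it also provides $Y$ with $B\Rrightarrow_Y C$ and $|I\setminus Y|\le\delta|I|$. If $X\subseteq I$ and $C\Rrightarrow_X d$, then $B\Rrightarrow_{X\cap Y}d$. This proves (4). □

In particular, let $(C,I)$ be a temporal bireduct with $|C|\le k$. On the success event, the set returned for $I$ determines the decision on all but $\delta|I|$ objects of $I$. If instead the subsystem on $I$ has an $\varepsilon$-bireduct with at most $k$ attributes, then the returned set has at most $(\varepsilon+\delta)|I|$ outliers.

## 5 Limits of One-Pass Search

We now show that the factor $\log m$ in Theorem 1 is essentially necessary, already for $I=U$.

Our stream consists of segments. Each segment has its own sparse random family of attribute sets that determine the decision, and one planted set belongs to all families. A small memory cannot identify this set. The main work is to ensure that other sets, even much larger ones, fail on a constant fraction of the objects, while keeping $m$ small.

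We use conditional disclosure of secrets [12], through the following theorem of Liu, Vaikuntanathan and Wee. Since the predicate is fixed, the message of the party holding its truth table can be attached to the first message.

**Proposition 3.** [13] *For every $F\subseteq\mathbb F_2^\nu$ there are a random variable $\omega$ and functions $\mathrm{Msg}_j(x_j,b,\omega)$, $j=1,\dots,\nu$, of two bits $x_j,b$ and of $\omega$, with the following properties. Their values are bit strings of fixed lengths, with total length $\lambda=2^{O(\sqrt\nu\log\nu)}$. Writing $\mathrm{Msg}(x,b,\omega)$ for their concatenation:*

- *if $x\in F$, then $b$ is determined by $x$ and $\mathrm{Msg}(x,b,\omega)$;*
- *if $x\notin F$, then $\mathrm{Msg}(x,0,\omega)$ and $\mathrm{Msg}(x,1,\omega)$ have the same distribution.*

We pad the messages so that $\lambda$ depends only on $\nu$. The proposition protects the secret $b$ at a single point $x$, whereas a large attribute set may give access to many points. We therefore hash the points to independent copies of $\omega$, an idea used for robust conditional disclosure in [14]. We then distribute the resulting low-degree polynomials among attributes that each see only part of $x$, as in simultaneous-message protocols [15].

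Let $\ell$ be a large integer. All asymptotics below refer to $\ell\to\infty$. Put
$$t=2^\ell,\qquad \sigma=\lceil2\ell\log\ell\rceil,\qquad D=2\sigma+6,\qquad H=D+\ell+1,$$
$$g=\lceil\ell^{3/4}\rceil,\qquad w=\lceil\ell^{1/2}\rceil,\qquad \nu=(H+g)w.$$
Divide $\nu$ binary variables into $H+g$ groups of size $w$. Let $J_1,\dots,J_k$ be all unions of $H$ groups. Every set of at most $H$ variables lies in some $J_i$. Define
$$A=\{(i,y):1\le i\le k,\ y\in\mathbb F_2^{J_i}\},\qquad C_x=\{(i,x|_{J_i}):1\le i\le k\}\quad(x\in\mathbb F_2^\nu).$$
Since $k=\binom{H+g}{g}$, we have
$$\nu=O(\ell^{3/2}\log\ell),\qquad k=2^{o(\ell)},\qquad \lambda=2^{o(\ell)},\qquad n=k\,2^{\nu-gw},\qquad gw\ge\ell^{5/4}.\tag{5}$$

We identify functions $\mathbb F_2^\nu\to\mathbb F_2$ with multilinear polynomials.

**Definition 3.** A *splitting* of $\Phi:\mathbb F_2^\nu\to\mathbb F_2$ is a vector $\varphi\in\mathbb F_2^A$ such that $\sum_{a\in C_x}\varphi(a)=\Phi(x)$ for every $x$.

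Every polynomial of degree at most $D$ has a splitting: assign each monomial to a set $J_i$ containing its variables. The next proposition shows that $t$ coordinates of a random splitting reveal no more than a short list of values of $\Phi$. Its proof follows the idea of flat extension theorems for moment matrices [16].

**Proposition 4.** *For every $S\subseteq A$ with $|S|\le t$ there is a set $Z(S)\subseteq\mathbb F_2^\nu$ of size at most $2^\sigma$ with the following property. If $\deg\Phi\le D$ and $\varphi$ is a uniformly random splitting of $\Phi$, then the distribution of $\varphi|_S$ depends only on $\Phi|_{Z(S)}$.*

*Proof.* Let $T$ be a set of $\ell+1$ variables. Since $2^{\ell+1}>|S|$, some pattern $y_T\in\mathbb F_2^T$ differs from $y|_T$ for every $(i,y)\in S$ with $T\subseteq J_i$. Let $Q_T$ be the indicator of $x|_T=y_T$. It equals $\prod_{j\in T}x_j$ plus terms of lower degree.

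Let $Z(S)$ be the set of common zeros of all $Q_T$. It shatters no set of $\ell+1$ variables. By the Sauer–Shelah lemma [17], for large $\ell$,
$$|Z(S)|\le\sum_{j\le\ell}\binom\nu j\le(\nu+1)^\ell\le\ell^{2\ell}\le2^\sigma.$$

Let $\mathcal V$ be the linear space of functions that have a splitting vanishing on $S$. It suffices to show that every $\Psi$ of degree at most $D$ vanishing on $Z(S)$ belongs to $\mathcal V$. Indeed, adding such a splitting of $\Psi$ maps the splittings of $\Phi$ bijectively onto those of $\Phi+\Psi$, and preserves the values on $S$.

Suppose that $\Psi\notin\mathcal V$. Take a linear functional $\mu$ that vanishes on $\mathcal V$ and has $\mu(\Psi)=1$. We will find $z\in Z(S)$ with $\Psi(z)=1$, a contradiction. We need three observations.

First,
$$\mu(Q_Tf)=0\quad\text{whenever }\deg f\le D.\tag{6}$$
It is enough to check this for a monomial $f$. The variables of $T$ and $f$ number at most $H$, so they lie in some $J_i$. As a function on $\mathbb F_2^{J_i}$, the product $Q_Tf$ vanishes at every $y$ with $(i,y)\in S$. Hence $Q_Tf\in\mathcal V$.

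Second, by repeatedly cancelling a monomial of highest degree, every polynomial $f$ can be written as
$$f=f^\circ+\sum_TQ_Tf_T,\qquad\deg f^\circ\le\ell,\quad\deg f_T\le\deg f-\ell-1.\tag{7}$$
The sum is empty if $\deg f\le\ell$.

Third, call a polynomial $P$ *null* if $\deg P\le\ell+1$ and $\mu(Pf)=0$ for all $f$ of degree at most $\ell$. Then
$$\mu(Pf)=0\quad\text{whenever }P\text{ is null and }\deg f\le D.\tag{8}$$
To see this, expand $f$ by (7). We have $\mu(Pf^\circ)=0$, and (6) applies to the other terms because $\deg(Pf_T)\le D$.

We now construct bits $z_1,\dots,z_\nu$ and polynomials $G_0=1,G_1,\dots,G_\nu$ of degree at most $\ell$ such that
$$\mu(\Psi G_j)=1,\qquad (x_i-z_i)G_j\ \text{ is null for all }i\le j.$$
Given $G_{j-1}$, use $x_j+(1+x_j)=1$ to choose $z_j$ so that the indicator $\chi$ of $x_j=z_j$ satisfies $\mu(\Psi\chi G_{j-1})=1$. Put $G_j=(\chi G_{j-1})^\circ$. By (7), $G_j$ differs from $\chi G_{j-1}$ by a linear combination of the $Q_T$. So (6) gives
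$$\mu(fG_j)=\mu(f\chi G_{j-1})\quad\text{whenever }\deg f\le D.$$
Taking $f=\Psi$ proves the first requirement. For the second, take $f=(x_i-z_i)f'$ with $\deg f'\le\ell$. If $i=j$, the right side is zero because $(x_j-z_j)\chi=0$. If $i<j$, it is zero by (8), applied to the null polynomial $(x_i-z_i)G_{j-1}$ and the multiplier $\chi f'$.

Put $G=G_\nu$ and $z=(z_1,\dots,z_\nu)$. Every $f$ of degree at most $D$ has the form $f(z)+\sum_i(x_i-z_i)f_i$ with $\deg f_i\le D$. By (8),
$$\mu(fG)=f(z)\mu(G).$$
For $f=\Psi$ we obtain $\Psi(z)=\mu(G)=1$. For $f=Q_T$ we then obtain $Q_T(z)=\mu(Q_TG)=0$, by (6). Thus $z\in Z(S)$ and $\Psi(z)=1$, as required. □

We can now describe the stream. Put
$$\rho=2^{-\sigma-6},\qquad p=\lceil200\,t\ln(n+1)\rceil,\qquad m_0=100\,(2^{t\lambda}+p),\qquad m=pm_0.$$
There are $p$ independent segments of $m_0$ objects each. For each segment, choose a uniformly random linear map $h:\mathbb F_2^\nu\to\mathbb F_2^{D-1}$. Independently, choose a set $F\subseteq\mathbb F_2^\nu$ containing each point independently with probability $\rho$. The segment is *planted at $x^*$* if $F$ is conditioned on containing $x^*$.

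Given $F$ and $h$, the objects of the segment are generated independently as follows, using Proposition 3 for $F$.

1. Choose a uniform bit $b$ as the decision, and independent copies $\omega_y$ of $\omega$ for all $y\in\mathbb F_2^{D-1}$.
2. Put $\Phi(x)=\mathrm{Msg}(x,b,\omega_{h(x)})$. Each of its $\lambda$ bits is a function of $h(x)$ and one variable $x_j$, hence of $D$ linear forms. It therefore has degree at most $D$.
3. Independently choose a uniformly random splitting of each bit of $\Phi$. The value of an attribute $a\in A$ consists of its $\lambda$ coordinates in these splittings and the number of the segment.

**Proposition 5.** *Let all segments be planted at $x^*$. Then $C_{x^*}\Rrightarrow_U d$. Moreover, with probability $1-o(1)$, uniformly in $x^*$, every $S\subseteq A$ with $|S|\le t$ and $x^*\notin Z(S)$ satisfies $\mathrm{out}_U(S)>m/3$.*

*Proof.* The values on $C_{x^*}$ determine the segment and $\Phi(x^*)$. Since $x^*\in F$, they determine $b$.

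Call $S$ *blind* in a segment if $Z(S)\cap F=\emptyset$ and $h$ is injective on $Z(S)$. In that case the values $\Phi(x)$, $x\in Z(S)$, use independent copies of $\omega$, and all these points lie outside $F$. By Proposition 3, their joint distribution does not depend on $b$. By Proposition 4, the values of an object on $S$ are then independent of its decision.

Fix $S$ with $x^*\notin Z(S)$. It fails to be blind in a given segment with probability at most
$$2^\sigma\rho+\binom{2^\sigma}{2}2^{-(2\sigma+5)}\le\frac1{32}.$$
By Hoeffding's inequality, it is blind in fewer than $0.9p$ segments with probability at most $e^{-p/110}$. There are at most $(n+1)^t\le e^{p/200}$ sets $S$. So, with probability $1-o(1)$, each set under consideration is blind in at least $0.9p$ segments.

Now condition on all the sets $F$ and maps $h$, and consider a segment in which $S$ is blind. There are at most $2^{2^{t\lambda}}$ rules assigning a decision to the values on $S$ in this segment. Each rule errs on each object independently with probability $1/2$. It makes fewer than $0.4m_0$ errors with probability at most
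$$e^{-m_0/50}=e^{-2\cdot2^{t\lambda}-2p}.$$
A union bound over rules, segments and sets $S$ shows that, with probability $1-o(1)$, this never happens.

If $S\Rrightarrow_X d$, then some rule is correct on all objects of $X$. Hence $X$ misses at least $0.4m_0$ objects in each blind segment, and $\mathrm{out}_U(S)\ge0.36m$. □

**Theorem 2.** *There is an infinite sequence of parameters $(m,n,k,t)$, with $m\to\infty$ and*
$$k=(\log m)^{o(1)},\qquad \log n\le(\log\log m)^2,\qquad t=(\log m)^{1-o(1)},$$
*for which the following holds. Consider decision systems with $m$ objects, $n$ attributes with values of $(\log m)^{o(1)}$ bits, and a binary decision determined exactly by some $k$ attributes. Suppose that a one-pass algorithm returns, for each such system and with probability at least $2/3$, a set $B$ with*
$$|B|\le t\qquad\text{and}\qquad\mathrm{out}_U(B)\le m/3.$$
*Then, regardless of its running time, it uses at least $n\cdot2^{(\log\log m)^{6/5}}$ bits of memory.*

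*Proof.* Use the parameters above. By (5), $\log p=O(\ell)$ and
$$t\le\log m=t\lambda+O(\ell)=t^{1+o(1)}.$$
In particular, $\log\log m=(1+o(1))\ell$. Attribute values have $\lambda+O(\ell)$ bits. Together with (5), this gives all the stated relations between the parameters.

Suppose that the algorithm uses $K$ bits. We allow it free access to its random bits and to the current position. If necessary, extend it arbitrarily to streams that violate the promise, with the same memory bound. Put $Z(B)=\emptyset$ when $|B|>t$.

Choose $x^*$ uniformly and plant all segments at $x^*$. By averaging, we can fix the random bits so that the algorithm succeeds with probability at least $2/3$ on this distribution. By Proposition 5,
$$\Pr[x^*\in Z(B)]\ge2/3-o(1).\tag{9}$$

For $j=0,\dots,p$, let experiment $j$ leave the first $j$ segments unplanted and plant the others at $x^*$. Experiment 0 satisfies (9). In experiment $p$ the output is independent of $x^*$, so the same event has probability at most $2^{\sigma-\nu}=o(1)$.

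We compare experiments $j-1$ and $j$. Let $Y$ be the memory state after segment $j$ in experiment $j$, and let $F_j$ be that segment's random set. In experiment $j-1$ with $x^*=x$, the state at this moment is distributed as $Y$ conditioned on $x\in F_j$.

The events $x\in F_j$ are independent and have probability $\rho$. Using natural logarithms for relative entropy and mutual information, we get
$$\rho\sum_x\mathrm{KL}\big((Y\mid x\in F_j)\,\|\,Y\big)\ \le\ \sum_x I\big(Y;\mathbf 1[x\in F_j]\big)\ \le\ I(Y;F_j)\ \le\ K.$$
By Pinsker's and Jensen's inequalities, the total variation distance between the two state distributions, averaged over $x$, is at most $\sqrt{K/(\rho2^\nu)}$. Given $x^*$, the later segments have the same distribution in both experiments and are independent of the state. The probability that $x^*\in Z(B)$ therefore changes by at most this amount.

Summing over $j$ gives $p\sqrt{K/(\rho2^\nu)}\ge1/2$ for large $\ell$. By (5),
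$$K\ \ge\ \frac{\rho2^\nu}{4p^2}\ =\ n\cdot\frac{\rho\,2^{gw}}{4kp^2}\ \ge\ n\cdot2^{\ell^{5/4}-O(\ell\log\ell)}.$$
For large $\ell$, this exceeds the claimed bound. □

The two theorems meet in the following range of parameters.

**Corollary 1.** *Fix $\delta\in(0,1/3]$. Consider decision systems with $\log n\le(\log\log m)^2$ and values of $O(\log m)$ bits, and let $k\le\log m$. The task is to return in one pass, with probability at least $2/3$, a set $B$ satisfying (4) for $I=U$. With $n\log^{O(1)}m$ bits of memory:*

*(a) the task can be solved with $|B|=O(k\log m\,(\log\log m)^5)$;*

*(b) for no fixed $\gamma>0$ can it be solved on all such inputs with $|B|=O(k(\log m)^{1-\gamma})$.*

*Proof.* For (a), apply Theorem 1 with $\beta=1/3$. Here $\Lambda=O((\log\log m)^2)$ and $\Gamma=O(\log\log m)$, and an object occupies $O(n\log m)$ bits.

For (b), on the systems of Theorem 2 condition (4) gives $\mathrm{out}_U(B)\le m/3$. Along that sequence, $k(\log m)^{1-\gamma}=o(t)$, while $2^{(\log\log m)^{6/5}}$ grows faster than every power of $\log m$. □

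## 6 Conclusions

Attribute reduction in a stream does not require buffering the interval being described. For fixed $k$ and $\delta$, polylogarithmically many stored objects suffice to compete with the best $k$ attributes, on any requested interval and for any decision. In the range of Corollary 1, the necessary increase in the number of attributes is $(\log m)^{1\pm o(1)}$. These results are asymptotic, and we have not optimized the constants.

Several questions remain. The algorithm does not estimate $\mathrm{out}_I(B)$, and its output need not be irreducible. In particular, it does not detect the end of a temporal bireduct. It would be useful to know whether the number of outliers can be estimated in the same pass. We also do not know the optimal dependence of $|B|$ on $\delta$ and $\log n$, or the optimal approximation factor when the memory is a larger polynomial in $n$.

## References

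1. Ślęzak, D., Janusz, A.: Ensembles of Bireducts: Towards Robust Classification and Simple Representation. In: FGIT 2011. LNCS, vol. 7105, pp. 64–77. Springer (2011)
2. Stawicki, S., Ślęzak, D., Janusz, A., Widz, S.: Decision Bireducts and Decision Reducts – A Comparison. Int. J. Approx. Reasoning 84, 75–109 (2017)
3. Stawicki, S., Ślęzak, D.: Recent Advances in Decision Bireducts: Complexity, Heuristics and Streams. In: RSKT 2013. LNAI, vol. 8171, pp. 200–212. Springer (2013)
4. Kivinen, J., Mannila, H.: Approximate Inference of Functional Dependencies from Relations. Theor. Comput. Sci. 149(1), 129–149 (1995)
5. Cormode, G., Golab, L., Korn, F., McGregor, A., Srivastava, D., Zhang, X.: Estimating the Confidence of Conditional Functional Dependencies. In: Proc. of SIGMOD 2009
6. Cormode, G., Dickens, C., Woodruff, D.P.: Subspace Exploration: Bounds on Projected Frequency Estimation. In: Proc. of PODS 2021
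7. Hildebrant, R., Le, Q.-T., Ta, D.-H., Vu, H.T.: Towards Better Bounds for Finding Quasi-Identifiers. arXiv:2211.13882
8. Ta, H., Vu, H.T.: Nearly Optimal Bounds for Computing Decision Tree Splits in Data Streams. arXiv:2604.20394 (2026)
9. Assadi, S., Khanna, S., Li, Y.: Tight Bounds for Single-Pass Streaming Complexity of the Set Cover Problem. In: Proc. of STOC 2016
10. Littlestone, N.: Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm. Machine Learning 2(4), 285–318 (1988)
11. Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., Naor, J.: The Online Set Cover Problem. SIAM J. Comput. 39(2), 361–370 (2009)
12. Gertner, Y., Ishai, Y., Kushilevitz, E., Malkin, T.: Protecting Data Privacy in Private Information Retrieval Schemes. J. Comput. Syst. Sci. 60(3), 592–629 (2000)
13. Liu, T., Vaikuntanathan, V., Wee, H.: Towards Breaking the Exponential Barrier for General Secret Sharing. In: EUROCRYPT 2018. LNCS, vol. 10820, pp. 567–596. Springer (2018)
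14. Applebaum, B., Beimel, A., Nir, O., Peter, N.: Better Secret Sharing via Robust Conditional Disclosure of Secrets. In: Proc. of STOC 2020
15. Babai, L., Gál, A., Kimmel, P.G., Lokam, S.V.: Communication Complexity of Simultaneous Messages. SIAM J. Comput. 33(1), 137–166 (2003)
16. Laurent, M., Mourrain, B.: A Generalized Flat Extension Theorem for Moment Matrices. Arch. Math. 93, 87–98 (2009)
17. Sauer, N.: On the Density of Families of Sets. J. Combin. Theory Ser. A 13, 145–147 (1972)
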